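# A SHORT PROOF OF THE MULTIPLIER FUNCTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

A short proof is given of Mårtensson's theorem on multiplier functions. Consider an equality constrained local minimum with twice differentiable data and linearly independent constraint gradients. The theorem says that the generalized Lagrangian is stationary there, and that for a large penalty parameter its Hessian is positive semidefinite, and positive definite under the second order sufficient condition. Both cases follow from one identity, obtained by taking an orthogonal complement. The identity also gives the exact threshold for the parameter.

## TABLE OF CONTENTS

1. Introduction
2. Conditions for a constrained local minimum
3. Multiplier functions and the main theorem
4. Examples
5. Computational aspects
6. References

## 1. INTRODUCTION.

This paper gives a short proof of the main theorem of Mårtensson [1]. The problem is to minimize $f(u)$, $u\in R^n$, under $m\ge 1$ constraints $g(u)=0$. The data are twice differentiable, and the constraint gradients are linearly independent at the solution $u^*$.

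Extending constructions of Hestenes [2] and Fletcher [3], Mårtensson studies

$$H(u,c)=f(u)+\mu^T(u)g(u)+c\,g^T(u)g(u),$$

where $\mu$ is a "multiplier function". He proves that $u^*$ is a stationary point of $H$. He also proves that for large $c$ the Hessian $H_{uu}(u^*,c)$ is positive definite for nonsingular problems and positive semidefinite for singular ones [1, Theorems 1–3]. This Hessian has the form $M+2cA^TA$, where $A=g_u(u^*)$. The difficulty lies in the cross terms between the null space $K$ of $A$ and the remaining directions. There are two usual ways to deal with them.

One is to write the Hessian in blocks along $K$ and $K^\perp$, and then to dominate or eliminate the off-diagonal block. In [1] this takes an auxiliary parameter, a block congruence and two simultaneous diagonalizations. The singular case takes a further decomposition and a third diagonalization.

The other is the lemma of Finsler [4] and Debreu [5], with its textbook compactness proof [6]. One supposes that definiteness fails for arbitrarily large $c$, takes a convergent sequence of offending unit vectors, and obtains a contradiction in the limit. This is the simplest earlier proof known to me for the nonsingular case. It gives no value for the threshold. As it stands it also misses the singular case, where the limit vector may have zero curvature. The semidefinite matrix problem has been studied separately by Anstreicher and Wright [7] and by Meijer et al. [8].

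The proof given here rests on one observation. The third condition in the definition of a multiplier function immediately gives $MK\cap K^\perp=\{0\}$. So $K$ has a complement for which there are no cross terms at all. The resulting argument is about as long as the compactness proof of the nonsingular case alone, but it proves both cases and finds the best threshold. Once the Hessian has been computed, it needs no limit, no estimate of cross terms, and no inverse or pseudoinverse of the reduced Hessian.

Complements that are orthogonal with respect to a quadratic form are a classical tool, and I claim no new linear algebra. The closest work is the inertia theory of restricted quadratic forms [9], [10], [11], and its application to augmented Lagrangians [12]. The relation $K+(MK)^\perp=R^n$ is what Corach, Maestripieri and Stojanoff [13] call compatibility, and the matrix $S$ below is a Schur complement in their sense, written in constraint coordinates. The contribution is the direct passage from Mårtensson's definition to his full theorem. None of these results, and no lemma of [1], is used in the proofs.

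Section 2 fixes the assumptions and proves the usual necessary conditions. Section 3 contains the proof of the theorem. Sections 4 and 5 are not needed for it. They give examples, and show that the same identity yields the convergence result of [1] for linear-quadratic problems.

## 2. CONDITIONS FOR A CONSTRAINED LOCAL MINIMUM.

We assume throughout, as in [1], that $f$ and $g$ are twice differentiable near $u^*$, that $g(u^*)=0$, and that $A=g_u(u^*)$ has rank $m$. Gradients are row vectors. Put

$$K=\{z\in R^n: Az=0\},\qquad L(u,\lambda)=f(u)+\lambda^Tg(u).$$

**Lemma 1** (Classical necessary conditions)

If $u^*$ is a constrained local minimum, there is a unique $\lambda^*$ such that

$$L_u(u^*,\lambda^*)=0, \tag{1}$$

and the symmetric matrix $W=L_{uu}(u^*,\lambda^*)$ satisfies

$$z^TWz\ge 0\quad\text{for all } z\in K. \tag{2}$$

*Proof:* We include the standard argument for completeness. Let $z\in K$. Since $AA^T$ is invertible, the implicit function theorem solves $g(u^*+tz+A^Tw)=0$ for $w=w(t)$ near $t=0$, with $w(0)=0$ and $w'(0)=-(AA^T)^{-1}Az=0$. This gives a feasible curve $u(t)=u^*+tz+o(t)$.

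As $f(u(t))$ has a local minimum at $t=0$, we get $f_u(u^*)z=0$. So $f_u(u^*)$ vanishes on $K$ and is a unique combination of the rows of $A$, which is (1). Taylor's formula then gives, for small $t$,

$$0\le f(u(t))-f(u^*)=L(u(t),\lambda^*)-L(u^*,\lambda^*)=\tfrac12t^2z^TWz+o(t^2),$$

and (2) follows. ∎

The problem is called *nonsingular* if the second order sufficient condition holds, that is, if (2) is strict for $z\neq0$. Otherwise it is called *singular*.

## 3. MULTIPLIER FUNCTIONS AND THE MAIN THEOREM.

Let $\lambda^*$ satisfy (1). The two definitions are those of [1].

**Definition 1**

An $R^m$-valued function $\mu(u)$ is a *multiplier function* if

i) it is twice differentiable near $u^*$,

ii) $\mu(u^*)=\lambda^*$,

iii) with $N=\mu_u(u^*)$, every $z\in K$ such that $z^TWz=0$ satisfies $A(W+A^TN)z=0$.

For a nonsingular problem, condition iii) holds automatically.

**Definition 2**

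The *generalized Lagrangian* belonging to a multiplier function $\mu$ and a real number $c$ is $H(u,c)=f+\mu^Tg+c\,g^Tg$.

**Theorem 1**

For every $c$ we have $H_u(u^*,c)=0$ and

$$H_{uu}(u^*,c)=M+2cA^TA,\qquad\text{where } M=W+A^TN+N^TA.$$

*Proof:* Write $H=L(u,\lambda^*)+p^Tg$ with $p=\mu-\lambda^*+cg$. Both $p$ and $g$ vanish at $u^*$. At that point $p^Tg$ therefore has gradient zero and Hessian $A^Tp_u+p_u^TA$, where $p_u=N+cA$. Adding the derivatives of $L$ gives the result. ∎

We come to the main theorem, which contains Theorems 2 and 3 of [1].

**Theorem 2**

Assume (1) and (2), which hold in particular if $u^*$ is a constrained local minimum. Let $\mu$ be any multiplier function. Then there is a real number $c_0$ such that

a) $H_{uu}(u^*,c)\ge0$ if and only if $c\ge c_0$,

b) for a nonsingular problem, $H_{uu}(u^*,c)>0$ for all $c>c_0$.

*Proof:* For $z\in K$ we have $Mz=(W+A^TN)z$ and $z^TMz=z^TWz$. If $Mz$ is orthogonal to $K$, then $z^TWz=0$, so $Mz\in K$ by iii), and hence $Mz=0$. Thus $MK\cap K^\perp=\{0\}$. Taking orthogonal complements gives

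$$(MK)^\perp+K=R^n.$$

So $A$ maps $(MK)^\perp$ onto $R^m$, and we can choose an $n\times m$ matrix $R$ with columns in $(MK)^\perp$ and $AR=I$. Put $S=R^TMR$.

Any $y\in R^n$ can be written $y=z+Ra$, with $a=Ay$ and $z\in K$. Since $R^TMz=0$,

$$\boxed{\,y^TH_{uu}(u^*,c)\,y=z^TWz+a^T(S+2cI)\,a.\,} \tag{3}$$

Let $-2c_0$ be the least eigenvalue of $S$. For $c\ge c_0$ both terms in (3) are nonnegative. For $c<c_0$ the sum is negative when $z=0$ and $a$ is a corresponding eigenvector. For $c>c_0$ and a nonsingular problem, the sum vanishes only when $z=0$ and $a=0$, that is, when $y=0$. ∎

In case b), Taylor's formula applied to $H$ and to $H_u$ shows that $u^*$ is a strict local minimum of $H$ with no other stationary point nearby. It is thus an isolated local minimum.

As noted in [1], condition iii) cannot be dropped. Suppose that $\mu$ satisfies i) and ii), and that $H_{uu}(u^*,c)\ge0$ for some $c$. If $z\in K$ and $z^TWz=0$, then $z^TH_{uu}z=0$. Semidefiniteness gives $0=H_{uu}z=(W+A^TN)z$, so iii) holds.

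## 4. EXAMPLES.

We illustrate the construction on examples taken from [1].

**Example 1**

Let $f=u_1^2-u_2^2$, $g=u_1-2u_2-2$ and $\mu=\lambda^*$. Then $M=\mathrm{diag}(2,-2)$. The space $K$ is spanned by $(2,1)^T$, and $(MK)^\perp$ by $(1,2)^T$. Hence

$$R=-\tfrac13(1,2)^T,\qquad S=-\tfrac23,\qquad c_0=\tfrac13,$$

which is the value stated in [1].

**Example 2**

Let $f=u_1^2-u_2^2$, $g=u_1+u_2$ and $u^*=0$. This problem is singular, with $\lambda^*=0$. The constant choice $\mu=0$ gives $MK=K^\perp$, so iii) fails. Accordingly $\det H_{uu}=-4$ for every $c$. The choice $\mu=u_2-u_1$ gives $M=0$, so iii) holds and $c_0=0$.

**Example 3**

Let $f$ and $g$ be three times differentiable near $u^*$, and take $\mu=-(g_ug_u^T)^{-1}g_uf_u^T$. Then

$$\mu(u)-\lambda^*=-(g_ug_u^T)^{-1}g_uL_u^T(u,\lambda^*).$$

By (1), $N=-R^TW$, where $R=A^T(AA^T)^{-1}$. It follows that $A(W+A^TN)=0$. So iii) holds and $MK\subset K$. The columns of this $R$ lie in $K^\perp\subset(MK)^\perp$, and we may use it in (3). We find $S=-R^TWR$, so $2c_0$ is the largest eigenvalue of $R^TWR$. This recovers the threshold in [14, Theorem 6].

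## 5. COMPUTATIONAL ASPECTS.

The matrices $R$ and $S$ can be found from the linear system

$$MR=A^TS,\qquad AR=I.$$

Indeed, for the $R$ of Section 3 the columns of $MR$ are orthogonal to $K$. So $MR=A^TX$ for some $X$, and multiplication by $R^T$ gives $X=S$. Conversely, in any solution the columns of $R$ lie in $(MK)^\perp$, and $S=R^TMR$.

Identity (3) also describes Hestenes' iteration [2]. Starting from any $\mu_0$, it takes a minimizer $u_{k+1}$ of

$$F_k(u)=f(u)+\mu_k^Tg(u)+c\,g^T(u)g(u)$$

and sets $\mu_{k+1}=\mu_k+2c\,g(u_{k+1})$. The next result is Theorem 4 of [1], with convergence understood as convergence to the solution set when the solution is not unique.

**Theorem 3**

Let $f$ be quadratic, $g$ affine, and $u^*$ a constrained minimum. Assume that the constant $\lambda^*$ is a multiplier function, with threshold $c_0$, and let $c>\max(0,2c_0)$. Then the iteration is well defined, $\mu_k\to\lambda^*$, and the distance from $u_k$ to the solution set tends to zero. For a nonsingular problem, $u_k\to u^*$.

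*Proof:* Put $e_k=\mu_k-\lambda^*$ and write $u=u^*+z+Ra$ with $z\in K$, so that $g(u)=a$. Since $H$ is quadratic, Theorem 1 and (3) give

$$F_k(u)=f(u^*)+\tfrac12z^TWz+\tfrac12a^T(S+2cI)a+e_k^Ta.$$

As $c>c_0$, the minimizers are the points with $z^TWz=0$ and $a=-(S+2cI)^{-1}e_k$. Hence

$$e_{k+1}=S(S+2cI)^{-1}e_k.$$

Every eigenvalue $s$ of $S$ satisfies $s\ge-2c_0>-c$. Since $c>0$, this gives $|s|<s+2c$. So $e_k\to0$, and $a\to0$ along the iteration. Finally, $z^TWz=0$ means that $u^*+z$ solves the constrained problem, and in the nonsingular case it means that $z=0$. ∎

In Example 1 the factor $|s|/(s+2c)$ is $1/2$ for $c=1$ and $1/14$ for $c=5$. These are the rates reported in [1].
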